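# A PONTRYAGIN MAXIMUM PRINCIPLE IN BANACH SPACES WITH SOLIDITY SUPPLIED BY HIGHER ORDER VARIATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Krastanov, Ribarska, and Tsachev proved the maximum principle for problems with a closed convex target in an arbitrary Banach space. They assumed that the difference between the set of first order variations of the endpoint and the target is quasi-solid. We show that, before asking for interior points, one may add to this difference the $p$-convex hull of a uniform family of higher order variations. Every $p<1$ is admissible, whatever the orders of the variations. The ordinary convex hull ($p=1$) is admissible in spaces of nontrivial type, but not in $\ell_1$. A converse theorem, in which the state space is enlarged by an unconstrained factor, shows that the new condition cannot be weakened in terms of these sets alone, apart from a trivial case. For controls that enter the dynamics and the cost affinely, and are either unconstrained or interior, we obtain under additional regularity assumptions rank conditions on Lie brackets that replace quasi-solidity.

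**Key words.** Pontryagin maximum principle, terminal constraints, higher order variations, Lie brackets, $p$-convex hull

**AMS subject classifications.** 49K27, 93B05, 46B20

## 1. Introduction

When the state space of an optimal control problem is infinite-dimensional, an optimal process subject to a terminal constraint may have no nontrivial multiplier. This was discovered by Yu. V. Egorov [4]. The standard remedy, presented in the books of Li and Yong [16] and of Fattorini [5], is to require that the linearized system and the target together fill a sufficiently large part of the space.

Let $P$ be the set of first order variations of the endpoint and let $S$ be the target. Krastanov, Ribarska, and Tsachev [13, Theorem 2.5] proved the maximum principle in every Banach space when $P-S$ is *quasi-solid*, that is, when its closure has an interior point relative to its closed affine hull. Their approach was developed in [14] and, by means of uniform tangent sets, in [12], [3]. Kipka and Ledyaev [11] treated manifolds, using normal compactness of the target. Liu, Lü, and Zhang [18] and Liu, Lü, Zhang, and Zhang [17] related finite codimensionality to a priori estimates. All these qualification conditions involve only the target and variations of first order.

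Two situations are left open by [13]. If $P-S$ has dense affine hull and its closure has empty interior, the theorem does not apply. If the closed affine hull is proper, its conclusion follows from the Hahn–Banach theorem and holds for every cost.

Here we let variations of higher order supply the missing interior. Let $W$ be the set of endpoint displacements produced by a uniform family of such variations. Theorem 2.3 gives the maximum principle, together with higher order conditions, when $P-S$ is replaced by $P-S+\operatorname{co}_pW$ for some $p<1$, where $\operatorname{co}_p$ denotes the $p$-convex hull. The empty family gives the theorem of [13]. Finite-dimensional experience suggests taking $p=1$. This is correct in spaces of type greater than one, but in $\ell_1$ even the classical maximum principle can then fail. More generally, Theorem 2.6 builds a counterexample from every bounded pair of sets that violates our condition and has no common supporting functional at the origin.

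Higher order necessary conditions in finite dimensions go back to Goh [8] and Krener [15], among others; see [2] for unbounded controls and iterated brackets. There they sharpen a multiplier rule whose validity is not in question. The closest infinite-dimensional antecedents of our argument are Frankowska's inverse mapping theorems [6], [7]. They use higher order variations available at all nearby points, and include convexified versions in uniformly smooth spaces. We borrow the idea of uniformity at nearby points, as well as the Lyusternik–Graves iteration. Arguillère [1] proved exact controllability under a strong bracket condition. He also observed that reachable sets may carry a topology that is not locally convex, which is the mechanism behind our counterexample. The relation between $p$-convex and convex hulls belongs to the theory of Banach envelopes (Kalton [9]), and the case $p=1$ uses an argument of Maurey [20].

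The contribution of the present paper is the qualification condition, valid in every Banach space, and its converse. Two difficulties arise in the proof. First, the time consumed by higher order variations grows with their number, so each correction must use boundedly many of them. Second, they need whole intervals on which the control has not yet been changed, whereas first order variations are scattered over $[0,T]$.

Our variations act on the state and the cost together. Accordingly, the explicit bracket conditions concern controls that enter the cost affinely or not at all.

Section 2 contains the hypotheses and the results. The maximum principle is proved in section 3 and the converse in section 4. Lie brackets are treated in section 5, and section 6 gives an example.

## 2. The problem and the main results

We study the problem

$$J(u,v):=\int_0^T f^0(t,x(t),u(t),v)\,dt\to\min, \tag{2.1}$$

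$$\dot x(t)=f(t,x(t),u(t),v),\quad x(0)=\varphi(v),\quad x(T)\in S,\quad u(\cdot)\in\mathcal U,\quad v\in V. \tag{2.2}$$

The state $x$ and the parameter $v$ lie in real Banach spaces $X$ and $Z$, and the controls take values in a set $U$. Put $\hat X=\mathbb R\times X$ with the sum norm, $e_0=(1,0)$, and $\hat f=(f^0,f)$. Let $\pi:\hat X\to X$ be the projection. Functions of $x$ are regarded as functions on $\hat X$ through $\pi$. We fix an admissible triple $(\bar x,\bar u,\bar v)$ and assume the following.

**(A1)** $S\subset X$ is closed and convex, $V\subset Z$ is bounded, closed, and convex, and $U$ is a metric space.

**(A2)** There are $r_0>0$ and $M:[0,T]\times U\to[1,\infty)$ with these properties.

- The functions $\hat f(\cdot,x(\cdot),u(\cdot),v)$ and $M(\cdot,u(\cdot))$ are strongly measurable whenever $x(\cdot)$ and $u(\cdot)$ are and $v\in V$. The function $\bar M:=M(\cdot,\bar u(\cdot))$ is integrable.
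- On $\{(x,v)\in X\times V:\|x-\bar x(t)\|\le r_0,\ \|v-\bar v\|\le r_0\}$, the map $\hat f(t,\cdot,u,\cdot)$ is bounded by $M(t,u)$ and is Lipschitz with constant $M(t,u)$.
- For almost every $t$, the map $\hat f(t,\cdot,\bar u(t),\cdot)$ is strictly Fréchet differentiable at $(\bar x(t),\bar v)$. The map $\varphi$ is strictly Fréchet differentiable at $\bar v$.

The class $\mathcal U$ consists of the strongly measurable controls $u$ for which $M(\cdot,u(\cdot))$ is integrable. We give it the metric

$$d(u,u')=\int_{\{u\ne u'\}}\big(M(t,u(t))+M(t,u'(t))\big)\,dt .$$

We call $(\bar x,\bar u,\bar v)$ *optimal* if it minimizes $J$ among the admissible triples with $d(u,\bar u)+\|v-\bar v\|$ sufficiently small.

Let $A(t)\in\mathcal L(\hat X)$ and $C(t)\in\mathcal L(Z,\hat X)$ be the derivatives of $\hat f$ in the state and in $v$ along the fixed triple. Let $\Gamma(t)$ be the evolution operator of $\dot y=A(\cdot)y$ from time $t$ to time $T$. It is invertible and norm continuous in $t$. Moreover, $\Gamma(t)e_0=e_0$ and $\pi\Gamma(t)=G(T,t)\pi$, where $G$ is the evolution operator of the linearized state equation. Set

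$$\Delta_u(t)=\hat f(t,\bar x(t),u(t),\bar v)-\hat f(t,\bar x(t),\bar u(t),\bar v),$$

$$\Lambda h=\Gamma(0)(0,\varphi'(\bar v)h)+\int_0^T\Gamma(t)C(t)h\,dt\qquad(h\in V-V).$$

For an integrable function $\mu\ge\bar M$, define

$$\hat P_\mu=\operatorname{co}\Big\{\int_0^T\Gamma(t)\Delta_u(t)\,dt:\ u\in\mathcal U,\ M(\cdot,u(\cdot))\le\mu\Big\}+\Lambda(V-\bar v).$$

This is a bounded convex set containing $0$. We write

$$\hat P=\bigcup_\mu\hat P_\mu,\qquad P_\mu=\pi\hat P_\mu,\qquad P=\pi\hat P,\qquad \Sigma=S-\bar x(T).$$

To define variations of higher order, let $\Phi^\omega_{s,\tau}(x,v)\in\hat X$ be the value at time $s+\tau$ of the solution of $\dot y=\hat f(t,y,\omega(t),v)$ with $y(s)=(0,x)$.

**Definition 2.1.** A set $\mathcal W$ of triples $(t,k,\zeta)\in[0,T]\times[1,\infty)\times\hat X$ is a *uniform family* if there is a constant $K$ such that $k\le K$ and $\|\zeta\|\le K$ on $\mathcal W$, and the following holds.

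For each $\varepsilon>0$ there are $\delta>0$ and compact sets $E_1,\dots,E_m\subset[0,T-\delta]$ of positive measure. To each $(t,k,\zeta)\in\mathcal W$ corresponds an index $j$ with $E_j\subset[t-\varepsilon,t+\varepsilon]$ such that, whenever

$$s\in E_j,\quad 0<\tau\le\delta,\quad \|x-\bar x(s)\|\le\delta,\quad v\in V,\quad\|v-\bar v\|\le\delta,$$

some $\omega\in\mathcal U$, equal to $\bar u$ outside $[s,s+\tau)$, satisfies

$$d(\omega,\bar u)\le K\tau,\qquad \|\Phi^\omega_{s,\tau}(x,v)-\Phi^{\bar u}_{s,\tau}(x,v)-\tau^k\zeta\|\le\varepsilon\tau^k. \tag{2.3}$$

A member of some uniform family is called a *variation* of order $k$ at time $t$.

Subsets and finite unions of uniform families are uniform. The sets $E_j$ make the definition usable for data and controls that are only measurable in time.

**Definition 2.2.** For $0<p\le1$, the *$p$-convex hull* $\operatorname{co}_pW$ of a set $W\ni0$ consists of the finite sums $\sum\lambda_iw_i$ with $w_i\in W$, $\lambda_i\ge0$, and $\sum\lambda_i^p\le1$.

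Given a uniform family $\mathcal W$, possibly empty, we put

$$W=\{G(T,t)\pi\zeta:(t,k,\zeta)\in\mathcal W\}\cup\{0\},\qquad Y=\overline{\operatorname{span}}\,(P\cup\Sigma\cup W). \tag{2.4}$$

Our qualification condition is the following.

**(A3)** For some integrable $\mu\ge\bar M$, some compact $Q\subset Y$, and some $p\in(0,1)$, the set

$$\overline{P_\mu-\Sigma+\operatorname{co}_pW}+Q$$

has nonempty interior in $Y$. If $X$ has Rademacher type greater than one, $p=1$ is also allowed.

Hilbert spaces and the spaces $L_q$ with $1<q<\infty$ have type greater than one.

**Theorem 2.3.** *Let $(\bar x,\bar u,\bar v)$ be optimal, and assume* (A1), (A2), *and* (A3). *Then there is a nonzero pair $(\psi^0,\psi)\in\mathbb R\times C([0,T],X^*)$ with $\psi^0\le0$ such that, for*

$$H(t,x,u,v)=\psi^0f^0(t,x,u,v)+\langle\psi(t),f(t,x,u,v)\rangle,$$

*the following relations hold:*

$$\langle\psi(t),z\rangle=\langle\psi(T),z\rangle+\int_t^TH_x(s,\bar x(s),\bar u(s),\bar v)z\,ds\quad\text{for all }z\in X,\ t\in[0,T]; \tag{2.5}$$

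$$H(t,\bar x(t),u(t),\bar v)\le H(t,\bar x(t),\bar u(t),\bar v)\quad\text{a.e., for every strongly measurable }u(\cdot); \tag{2.6}$$

$$\langle\psi(T),\chi-\bar x(T)\rangle\ge0\quad\text{for all }\chi\in S; \tag{2.7}$$

$$\langle\psi(0),\varphi'(\bar v)(v-\bar v)\rangle+\int_0^TH_v(t,\bar x(t),\bar u(t),\bar v)(v-\bar v)\,dt\le0\quad\text{for all }v\in V; \tag{2.8}$$

$$\langle(\psi^0,\psi(t)),\zeta\rangle\le0\quad\text{for all }(t,k,\zeta)\in\mathcal W. \tag{2.9}$$

*If $Y$ has finite codimension, the pair can be chosen so that* (2.9) *holds for every variation, whether or not it belongs to $\mathcal W$. If $U$ is separable and $\hat f$ is continuous in $u$, then $\bar u(t)$ maximizes $H(t,\bar x(t),\cdot,\bar v)$ over $U$ for almost every $t$.*

**Remark 2.4.** The smoothness and boundedness assumptions used in [13] give (A2) with a constant $M$. Then $P=P_M$ is the set $\mathcal P$ of [13]. For $\mathcal W=\emptyset$ and $Q=\{0\}$, condition (A3) says exactly that $P-S$ is quasi-solid. Thus Theorem 2.3 contains [13, Theorem 2.5]. The sign in (2.7) is the one obtained in Step 8 of the proof in [13]. Section 6 shows that our hypothesis is strictly weaker and our conclusion strictly stronger.

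Condition (A3) has a purely algebraic sufficient condition.

**Corollary 2.5.** *Let $(\bar x,\bar u,\bar v)$ be optimal, and assume* (A1) *and* (A2). *Let $\mathcal W_1,\mathcal W_2,\dots$ be uniform families, with associated sets $W_n$ as in* (2.4). *Suppose that, for some $\mu$, the space $X$ is the sum of a finite-dimensional subspace and the convex cone generated by $P_\mu-\Sigma$ and all the $W_n$. Then some nonzero pair with $\psi^0\le0$ satisfies* (2.5)–(2.8), *and satisfies* (2.9) *for every variation.*

*Proof.* Let $Q$ be the unit ball of the subspace, and let $D_n$ be the closure of $P_\mu-\Sigma+\operatorname{co}_{1/2}(W_1\cup\dots\cup W_n)$. The closed sets $n(D_n+Q)$ cover $X$, so one of them has an interior point by Baire's theorem. Take $\mathcal W=\mathcal W_1\cup\dots\cup\mathcal W_n$ for this $n$. The image of $Q$ in $X/Y$ is compact and has an interior point, so $Y$ has finite codimension. Applying a bounded projection onto $Y$ gives (A3). ∎

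Suppose that a nonzero functional is nonpositive on $P-\Sigma$ and on $W$. Taking it as $\psi(T)$, with $\psi^0=0$, gives (2.5)–(2.9) regardless of optimality. The next theorem shows that, outside this trivial case, the interior point cannot be dispensed with.

**Theorem 2.6.** *Let $X_0$ be a Banach space, and let $P_0,W_0\subset X_0$ be bounded sets containing $0$, with $P_0$ closed and convex. Assume that*

(a) *no nonzero element of $X_0^*$ is nonpositive on $P_0\cup W_0$;*

(b) *$\overline{P_0+\operatorname{co}_{1/2}W_0}$ has empty interior.*

*Put $X_1=\ell_1(W_0)\times\mathbb R$. There is a problem in $X=X_1\times X_0$ with quadratic dynamics, bounded controls, and linear cost, which satisfies* (A1) *and* (A2) *with constant $M$. It has a globally optimal triple and a uniform family for which*

$$P-\Sigma=X_1\times P_0,\qquad W=\{0\}\times W_0,$$

*and no nonzero pair satisfies* (2.5)–(2.9). *If* (a) *holds for $P_0$ alone, no nonzero pair satisfies even* (2.5) *and* (2.6).

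**Corollary 2.7.** *For $X=\ell_1$, Theorem 2.3 becomes false if $p=1$ is allowed in* (A3), *even if* (2.9) *is removed from its conclusion.*

## 3. Proof of the maximum principle

We proceed in seven steps. Steps 1–3 construct elementary changes of the control. Steps 4–6 produce a separating functional, and Step 7 turns it into the adjoint variable.

**Step 1. Estimates near the optimal process.** Let $y_{u,v}$ solve $\dot y=\hat f(t,y,u,v)$ with $y(0)=(0,\varphi(v))$, and put $\bar y=y_{\bar u,\bar v}$. In the neighborhood specified in (A2),

$$\|\hat f(t,y',u',v')-\hat f(t,y,u,v)\|\le M(t,u)(\|y'-y\|+\|v'-v\|)+\mathbf 1_{u\ne u'}\,(M(t,u)+M(t,u')).$$

Also, $\int M(t,u(t))\,dt\le\|\bar M\|_1+d(u,\bar u)$, and $\varphi$ is Lipschitz near $\bar v$. By Gronwall's inequality, for pairs close to $(\bar u,\bar v)$ the solutions $y=y_{u,v}$ and $y'=y_{u',v'}$ exist on $[0,T]$, and for some $L\ge1$,

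$$\begin{aligned}\|y'-y\|_\infty&\le L\,(d(u,u')+\|v'-v\|),\\ \sup_{[a,T]}\|y'-y\|&\le L\,\|y'(a)-y(a)\|\quad\text{if }v'=v\text{ and }u'=u\text{ on }[a,T].\end{aligned} \tag{3.1}$$

We also use the variation of constants formula, valid for any indefinite Bochner integral $z$:

$$z(T)=\Gamma(a)z(a)+\int_a^T\Gamma(t)\big(\dot z(t)-A(t)z(t)\big)\,dt. \tag{3.2}$$

**Lemma 3.1.** *For each $\varepsilon>0$ there is $\delta>0$ with the following property. Let $d(u,\bar u)\le\delta$, let $v,v'\in V$ be within $\delta$ of $\bar v$, and let $y,y'$ be strongly measurable functions uniformly within $\delta$ of $\bar y$. Then*

$$\int_0^T\|\hat f(t,y',u,v')-\hat f(t,y,u,v)-A(y'-y)-C(v'-v)\|\,dt\le\varepsilon\,(\|y'-y\|_\infty+\|v'-v\|).$$

*Proof.* By (A2), $\|A(t)\|\le\bar M(t)$, and $\|C(t)h\|\le\bar M(t)\|h\|$ for $h\in V-V$. Divide the integrand by $\|y'-y\|_\infty+\|v'-v\|$, which we may assume positive. The set $\{u\ne\bar u\}$ then contributes at most $d(u,\bar u)$, so it suffices to treat $u=\bar u$.

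Along any sequence of data with $\delta\to0$, the quotient is dominated by $2\bar M$. It tends to zero almost everywhere by strict differentiability. Dominated convergence finishes the proof. ∎

A *configuration* is a triple $c=(u,v,\chi)\in\mathcal U\times V\times S$. Distances between configurations are sums of the three component distances, and $|c|$ denotes the distance from $c$ to $\bar c=(\bar u,\bar v,\bar x(T))$. For small $|c|$, put

$$F(c)=y_{u,v}(T)-\bar y(T)-(0,\chi-\bar x(T))=\big(J(u,v)-J(\bar u,\bar v),\ \pi y_{u,v}(T)-\chi\big).$$

The map $F$ is continuous by (3.1). We write $\hat\Sigma=\{0\}\times\Sigma$ and $\hat\Sigma_K=\{z\in\hat\Sigma:\|z\|\le K\}$.

**Step 2. Changes of first order.** We adapt the diffuse variations of [16], [13] so that they avoid a prescribed small set of times.

**Lemma 3.2.** *Given $\mu$ and $K$, there is $K_1\ge1$ such that for each $\varepsilon>0$ there is $\delta>0$ with the following property. Let $|c|\le\delta$, let $R\subset[0,T]$ have measure at most $\delta$, and let $0<\rho\le\delta$ and $z\in\hat P_\mu-\hat\Sigma_K$. Then some configuration $c'$ within distance $K_1\rho$ of $c$ has $u'=u$ on $R$ and satisfies*

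$$\|F(c')-F(c)-\rho z\|\le\varepsilon\rho .$$

*Proof.* Take $\delta\le1$, and write

$$z=\sum_j\lambda_j\int_0^T\Gamma\Delta_{u_j}\,dt+\Lambda(v_1-\bar v)-(0,\chi_1-\bar x(T)),$$

where the finitely many $\lambda_j$ are positive with sum one, and $M(\cdot,u_j(\cdot))\le\mu$. Put $T_0=\{u=\bar u\}\setminus R$ and $h_j=(\Gamma\Delta_{u_j},\mu)$. There are disjoint measurable sets $T_j\subset T_0$, $j\ge1$, with

$$\Big\|\int_{T_j}h_j\,dt-\rho\lambda_j\int_{T_0}h_j\,dt\Big\|\le\rho\lambda_j\delta. \tag{3.3}$$

To obtain them, approximate each $h_j$ in $L^1$, within $\rho\lambda_j\delta/2$, by a simple function, using one finite partition of $T_0$ for all $j$. Then assign to $T_j$ the fraction $\rho\lambda_j$ of every cell.

Let $u'=u_j$ on $T_j$ and $u'=u$ elsewhere. Put $v'=v+\rho(v_1-v)$ and $\chi'=\chi+\rho(\chi_1-\chi)$. By (3.3), $\sum_{j\ge1}\int_{T_j}\mu\le\rho(\|\mu\|_1+1)$. Hence the distance estimate holds with $K_1=2\|\mu\|_1+\operatorname{diam}V+K+3$.

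Below, $o(1)$ denotes quantities that tend to zero with $\delta$, uniformly in $c,R,\rho,z$. Apply (3.2) to $y'-y$, where $y'=y_{u',v'}$ and $y=y_{u,v}$. By (3.1), Lemma 3.1, and the strict differentiability of $\varphi$,

$$y'(T)-y(T)=\Lambda(v'-v)+\sum_{j\ge1}\int_{T_j}\Gamma(t)\big(\hat f(t,y',u_j,v')-\hat f(t,y',\bar u,v')\big)\,dt+o(1)\rho .$$

The integrands differ from $\Gamma\Delta_{u_j}$ by at most $o(1)\mu$. Moreover, $\|\Delta_{u_j}\|\le2\mu$, and the complement of $T_0$ has measure at most $2\delta$. So, by (3.3), the sum equals

$$\rho\sum_j\lambda_j\int_0^T\Gamma\Delta_{u_j}\,dt+o(1)\rho .$$

Finally, $\Lambda(v'-v)=\rho\Lambda(v_1-\bar v)+o(1)\rho$ and $\chi'-\chi=\rho(\chi_1-\bar x(T))+o(1)\rho$. ∎

**Step 3. Changes of higher order.** These require an interval on which the control still equals $\bar u$.

**Lemma 3.3.** *Let $\mathcal W$ be a uniform family with constant $K$, and let $\varepsilon>0$. There are $\delta>0$ and compact sets $E_1,\dots,E_m\subset[0,T-\delta]$ of positive measure such that each $(t,k,\zeta)\in\mathcal W$ has an index $j$ with the following property. If $|c|\le\delta$, $s\in E_j$, $0<\tau\le\delta$, and $u=\bar u$ on $[s,s+\tau)$, then a change of $u$ on this interval alone gives a configuration $c'$ with*

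$$d(u,u')\le K\tau,\qquad\|F(c')-F(c)-\tau^k\Gamma(t)\zeta\|\le\varepsilon\tau^k .$$

*Proof.* Apply Definition 2.1 with a number $\varepsilon_1>0$, obtaining $\delta_1$ and the sets $E_j$. Take $\delta\le\min(\varepsilon_1,\delta_1/L)$, and let $y=y_{u,v}$. By (3.1), we may choose $\omega$ as in (2.3) for $x=\pi y(s)$. Replace $u$ by $\omega$ on $[s,s+\tau)$, and call the new trajectory $y'$. Then $\xi=y'(s+\tau)-y(s+\tau)$ satisfies

$$\|\xi-\tau^k\zeta\|\le\varepsilon_1\tau^k .$$

Use (3.2) with $a=s+\tau$, the second estimate in (3.1), and Lemma 3.1 with $y'$ replaced by $y$ before time $s+\tau$. For small enough $\delta$, they give

$$\|y'(T)-y(T)-\Gamma(s+\tau)\xi\|\le\varepsilon_1\|\xi\| .$$

Now $|s+\tau-t|\le2\varepsilon_1$, the function $\Gamma$ is uniformly continuous, and $\|\zeta\|\le K$. It therefore suffices to choose $\varepsilon_1$ small. ∎

**Step 4. Reduction to boundedly many variations.** If $Y$ has infinite codimension, take a nonzero $\xi\in X^*$ that vanishes on $Y$, put $\hat\xi=(0,\xi)$, and go to Step 7. In Steps 4–6 we assume that $Y$ has finite codimension.

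Let $\hat W_N$ be the set of sums of at most $N$ terms $\lambda_i\Gamma(t_i)\zeta_i$, with $0<\lambda_i\le1$ and $(t_i,k_i,\zeta_i)\in\mathcal W$. The empty sum is included. We claim that

$$\sup_{w\in\operatorname{co}_pW}\operatorname{dist}(w,\pi\hat W_N)\to0\quad\text{as }N\to\infty. \tag{3.4}$$

Suppose first that $p<1$, and arrange the coefficients of $w$ in decreasing order. Then $\lambda_{N+1}^p\le1/N$, so

$$\sum_{i>N}\lambda_i\le\lambda_{N+1}^{1-p}\sum_i\lambda_i^p\le N^{1-1/p}.$$

Since $W$ is bounded, (3.4) follows.

Suppose next that $p=1$ and that $X$ has type $q>1$ with constant $T_q$. Following Maurey [20], regard $w$ as the mean of a finitely valued random element of $W$, and take independent copies $w_1,\dots,w_N$ of it. Symmetrization and the type inequality give

$$\mathbb E\Big\|w-\frac1N\sum_{i=1}^Nw_i\Big\|\le2T_qN^{1/q-1}\sup_{w'\in W}\|w'\|,$$

which again proves (3.4).

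Add to $Q$ the unit ball of a finite-dimensional complement of $Y$, and translate the result. By (A3) we obtain a compact set $Q'$ and $\gamma>0$ such that $\overline{P_\mu-\Sigma+\operatorname{co}_pW}+Q'$ contains the closed ball of radius $\gamma$ about the origin of $X$. By (3.4), for some $N$ every point of this ball is within $\gamma/16$ of a point of $P_\mu-\Sigma+\pi\hat W_N+Q'$. All summands other than $\Sigma$ are bounded, so only a bounded part of $\Sigma$ is needed.

The cost components of $\hat P_\mu$ and $\hat W_N$ are bounded as well. Hence, for some $K$ and some compact $\hat Q\subset\hat X$, the closed unit ball $\mathbb B$ of $\hat X$ satisfies

$$\mathbb B\subset\gamma^{-1}(\hat P_\mu-\hat\Sigma_K+\hat W_N)+\hat Q+\tfrac1{16}\mathbb B. \tag{3.5}$$

**Step 5. Separation or decomposition.** Let $\mathcal C$ be the convex cone generated by $\hat P$, $-\hat\Sigma$, $e_0$, and the vectors $\Gamma(t)\zeta$ for all variations $(t,k,\zeta)$. If $\mathcal C$ is not dense in $\hat X$, some nonzero $\hat\xi\in\hat X^*$ is nonpositive on it, and we go to Step 7. We assume that $\mathcal C$ is dense and derive a contradiction.

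Cover $\hat Q$ by finitely many balls of radius $1/16$ with centers in $\mathcal C$. These centers involve only finitely many controls, points of $\Sigma$, and variations. Add these variations to $\mathcal W$, which remains uniform, and increase $\mu$, $K\ge1$, and $N$ as needed. We take $K$ to be also a constant for $\mathcal W$ in Definition 2.1.

The set $\hat P_\mu-\hat\Sigma_K$ is convex and contains $0$. Therefore (3.5) shows that each $b\in\mathbb B$ can be written as

$$b=Kz+\beta e_0+\sum_{i=1}^l\lambda_i\Gamma(t_i)\zeta_i+e, \tag{3.6}$$

where

$$z\in\hat P_\mu-\hat\Sigma_K,\quad 0\le\beta\le K,\quad l\le N,\quad 0<\lambda_i\le K,\quad (t_i,k_i,\zeta_i)\in\mathcal W,\quad\|e\|\le\tfrac18 .$$

**Step 6. Reserved intervals and successive corrections.** We now use (3.6) to reach the target exactly with a lower cost.

Put $\varepsilon=1/(4K(N+1))$. Choose $\delta$ small enough for Lemmas 3.2 and 3.3 and for the definition of optimality, and let $E_1,\dots,E_m$ be the sets from Lemma 3.3. Choose distinct density points of these sets in $(0,T)$. Surround them by disjoint closed intervals $I_1,\dots,I_m\subset(0,T)$ of total length at most $\delta$. Set $R=\bigcup_jI_j$, and fix $\nu>0$ with $\operatorname{meas}(E_j\cap I_j)\ge\nu$ for all $j$. First order changes will be made outside $R$, and higher order changes inside $R$.

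Put $\sigma_n=2^{-n}\sigma$, where $\sigma>0$ is so small that $K\sigma\le1$ and

$$\sum_{n\ge0}\big(K_1K\sigma_n+NK(K\sigma_n)^{1/K}\big)<\min(\delta,\nu). \tag{3.7}$$

We construct configurations $c_n$ and numbers $\beta_n\ge0$ such that the residuals

$$r_n=-\sigma e_0-F(c_n)-\beta_ne_0$$

satisfy $\|r_n\|\le\sigma_n$. Start with $c_0=\bar c$ and $\beta_0=0$.

Given $c_n$, decompose $b=r_n/\sigma_n$ as in (3.6). Apply Lemma 3.2 to $z$ with $\rho=K\sigma_n$. Then, for $i=1,\dots,l$ in turn, apply Lemma 3.3 to $(t_i,k_i,\zeta_i)$ with

$$\tau_i=(\lambda_i\sigma_n)^{1/k_i}\le(K\sigma_n)^{1/K}.$$

Call the result $c_{n+1}$, and put $\beta_{n+1}=\beta_n+\sigma_n\beta$. By (3.7), every intermediate configuration stays within $\delta$ of $\bar c$, and every $\rho$ and $\tau_i$ is less than $\delta$.

We must check that Lemma 3.3 always has an unused interval available. For each $j$ keep a marker $a_j$, initially the left endpoint of $I_j$, with two properties:

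- the current control equals $\bar u$ on $I_j\cap[a_j,T]$;
- the set $E_j\cap I_j\cap[a_j,T]$ has measure at least $\nu$ minus the total length of the intervals used so far.

Suppose that an interval of length $\tau$ is requested for the index $j$. By (3.7), the compact set $E_j\cap I_j\cap[a_j,T]$ has measure greater than $\tau$. Let $s$ be its least point. Then $[s,s+\tau]\subset I_j$, and the current control equals $\bar u$ there. Use this interval and move $a_j$ to $s+\tau$. Both properties persist, and first order changes do not affect them.

The construction is therefore possible, and the error estimates give

$$\|r_{n+1}\|\le\frac{\sigma_n}8+(N+1)\varepsilon K\sigma_n\le\sigma_{n+1}.$$

By (3.7), the distances between consecutive configurations $c_n=(u_n,v_n,\chi_n)$ are summable. Thus $v_n\to v\in V$ and $\chi_n\to\chi\in S$. Since $M\ge1$, the Borel–Cantelli lemma shows that $u_n(t)$ is eventually constant for almost every $t$. The limit $u$ is strongly measurable, and Fatou's lemma gives $u\in\mathcal U$ and $d(u_n,u)\to0$. Also, $\beta_n$ converges to some $\beta_\infty\ge0$.

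The limit configuration $c$ satisfies $|c|\le\delta$ and $F(c)=-(\sigma+\beta_\infty)e_0$. Its trajectory ends at $\chi\in S$, and its cost is less than $J(\bar u,\bar v)$. This contradicts optimality.

**Step 7. The adjoint variable.** We now have a nonzero $\hat\xi\in\hat X^*$ that is nonpositive on $\hat P$, on $-\hat\Sigma$, on $e_0$, and on $\Gamma(t)\zeta$ for $(t,k,\zeta)\in\mathcal W$. When $Y$ has finite codimension, the last property holds for all variations. Define

$$(\psi^0,\psi(t))=\Gamma(t)^*\hat\xi .$$

Since $\Gamma(t)e_0=e_0$, the first component is constant and nonpositive. Formula (3.2), applied to a constant function, gives (2.5). Conditions (2.7), (2.8), and (2.9) express the sign of $\hat\xi$ on $-\hat\Sigma$, $\Lambda(V-\bar v)$, and $\Gamma(t)\zeta$, respectively.

For every $u\in\mathcal U$ we also have

$$\int_0^T\big(H(t,\bar x(t),u(t),\bar v)-H(t,\bar x(t),\bar u(t),\bar v)\big)\,dt\le0 .$$

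Suppose that (2.6) fails for a strongly measurable $u$. Then it fails on a set of positive measure on which $M(\cdot,u(\cdot))$ is bounded. Using $u$ on this set and $\bar u$ elsewhere contradicts the last inequality, so (2.6) holds.

For the final assertion of the theorem, apply (2.6) to the constant controls from a countable dense subset of $U$, and use continuity in $u$. ∎

## 4. Proof of the converse

*Proof of Theorem 2.6.* The set $D=\overline{P_0+\operatorname{co}_{1/2}W_0}$ is nowhere dense, and $\lambda D\subset D$ for $0\le\lambda\le1$. By Baire's theorem, there is $e\in X_0$ such that

$$-\lambda e\notin D\quad\text{for all }\lambda>0. \tag{4.1}$$

Write $W_0=\{w_i\}$, with $i$ running over the index set of $\ell_1(W_0)$. On $[0,1]$, consider the system with state $(a,b,z)\in\ell_1(W_0)\times\mathbb R\times X_0$,

$$\dot a=\alpha,\qquad\dot b=\beta,\qquad\dot z=\gamma+48\sum_ia_i^2w_i+b^2e,$$

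and controls $\|\alpha\|_1\le1$, $|\beta|\le1$, $\gamma\in P_0$. The initial state is zero, the target is $S=X_1\times\{0\}$, and the cost is $\int_0^1b\,dt$. There is no parameter $v$. Along the zero process, (A1) and (A2) hold with constant $M$, the operator $G$ is the identity, and $P-\Sigma=X_1\times P_0$.

*The variations.* On $[s,s+\tau)$, let $\alpha_i$ equal $1$ on the first and last quarters and $-1$ on the middle half. Keep all other control components at zero. The primitive $\theta$ of $\alpha_i$ with $\theta(s)=0$ satisfies

$$\theta(s+\tau)=0,\qquad\int_s^{s+\tau}\theta\,dt=0,\qquad\int_s^{s+\tau}\theta^2\,dt=\frac{\tau^3}{48}.$$

For every initial state, the only effect at time $s+\tau$ is therefore to add $\tau^3w_i$ to $z$. These variations, taken at $t=0$, form a uniform family of order three with $W=\{0\}\times W_0$.

*Optimality.* For any process, the numbers $\lambda_i=\int_0^1a_i^2\,dt$ satisfy

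$$\sum_i\lambda_i^{1/2}\le\sum_i\int_0^1|\alpha_i|\,dt\le1 .$$

If $z(1)=0$, it follows that

$$-\Big(\int_0^1b^2\,dt\Big)e=\int_0^1\gamma\,dt+48\sum_i\lambda_iw_i\in48D .$$

By (4.1), $b\equiv0$. Hence every admissible process has cost zero, and the zero process is globally optimal.

*Absence of multipliers.* By (2.5), the components $\psi_a$ and $\psi_z$ are constant, and $\psi_b(t)=\psi_b(1)+\psi^0(1-t)$. Condition (2.6) gives $\psi_a=0$ and $\psi_b\equiv0$, hence $\psi^0=0$. It also makes $\psi_z$ nonpositive on $P_0$, while (2.9) makes $\psi_z$ nonpositive on $W_0$. By (a), $\psi_z=0$. If (a) holds for $P_0$ alone, (2.9) is not needed. ∎

*Proof of Corollary 2.7.* Take $X_0=\ell_1$ and $P_0=\{z:|z_n|\le4^{-n}\text{ for all }n\ge1\}$. Let $W_0$ consist of $0$, the unit coordinate vectors, and their negatives. No nonzero functional is nonpositive on $P_0$. The set $P_0+\operatorname{co}_{1/2}W_0$ lies in

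$$\Big\{z:\sum_n|z_n|^{1/2}\le2\Big\},$$

which is closed and has empty interior. Theorem 2.6 gives a problem, in a space isometric to $\ell_1$, for which no nonzero pair satisfies (2.5) and (2.6). On the other hand, $\overline{\operatorname{co}}\,W_0$ is the unit ball of $X_0$, so $\overline{P-\Sigma+\operatorname{co}_1W}$ has nonempty interior. ∎

## 5. Lie brackets as uniform families

In this section $U=U_1\times\Omega$, where $\Omega$ is a subset of a Banach space $\mathcal E$, and

$$\hat f(t,x,(\eta,w),v)=\hat f_0(t,x,\eta,v)+g(x,v)w,\qquad g(x,v)\in\mathcal L(\mathcal E,\hat X).$$

We assume (A1) and (A2), and write $\bar u=(\bar\eta,\bar w)$. For $\alpha\in\mathcal E$, let $g_\alpha=g(\cdot,v)\alpha$, viewed as a vector field on $\hat X$. Put $[g_\alpha,g_\beta]=g_\beta'g_\alpha-g_\alpha'g_\beta$. The $X$-components of these brackets do not depend on the cost.

The first proposition applies to bounded controls and yields the brackets of Goh's condition [8].

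**Proposition 5.1.** *Suppose that $M$ is constant, that $g$ and $g_x$ are continuous, that $A(\cdot)$ is strongly measurable with values in $\mathcal L(\hat X)$, and that the strict differentiability in* (A2) *is uniform in $t$. Let $\mathcal T$ be a measurable set of times at which $\Omega$ contains the closed ball of a fixed radius $\varrho>0$ about $\bar w(t)$. Let $\mathcal T^*$ be the set of points all of whose neighborhoods meet $\mathcal T$ in positive measure. Then*

$$\big\{\big(t,\,2,\,\tfrac1{32}[g_\alpha,g_\beta](\bar x(t),\bar v)\big):\ t\in\mathcal T^*,\ \|\alpha\|\le\varrho,\ \|\beta\|\le\varrho\big\}$$

*is a uniform family.*

*Proof.* Put $\bar f(t)=\hat f(t,\bar x(t),\bar u(t),\bar v)$ and $\Theta=(A,\bar f,\mathbf 1_{\mathcal T})$. Cover $[0,T]$ by finitely many short open intervals. In each one that meets $\mathcal T$ in positive measure, choose a compact set $E_j\subset\mathcal T\cap[0,T)$ of positive measure on which

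$$\frac1\tau\int_s^{s+\tau}\|\Theta(r)-\Theta(s)\|\,dr\to0\quad\text{uniformly in }s\text{ as }\tau\to0. \tag{5.1}$$

This is possible by Lebesgue's differentiation theorem and Egorov's theorem on uniform convergence.

Let $s\in E_j$, let $\tau,x,v$ be as in Definition 2.1, and put $I=[s,s+\tau]$. All estimates below are uniform in these data and in $\alpha,\beta$ as $\delta\to0$. Divide $I\cap\mathcal T$ into eight consecutive parts of equal measure $l=(1+o(1))\tau/8$. On these parts add to $\bar w$, in order,

$$\alpha,\ \beta,\ -\alpha,\ -\beta,\ -\alpha,\ -\beta,\ \alpha,\ \beta .$$

The resulting control $\omega$ satisfies $d(\omega,\bar u)\le2M\tau$.

Write the added term as $\dot a\alpha+\dot b\beta$, where $a,b$ are scalar functions vanishing at both ends of $I$. Their integrals over $I\cap\mathcal T$ are zero, because the second half of the pattern is the negative of the first. Thus

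$$\int_Ia=o(\tau^2),\quad\int_Ib=o(\tau^2),\quad\int_I\dot aa=\int_I\dot bb=0,\quad\int_I\dot ba=-\int_I\dot ab=2l^2. \tag{5.2}$$

Let $y$ and $y_0$ be the solutions with controls $\omega$ and $\bar u$ that start from $(0,x)$ at time $s$. Fields and derivatives written without arguments are evaluated at $(x,v)$. The Lipschitz bounds and (5.1) give

$$y-y_0=ag_\alpha+bg_\beta+O(\tau^2),\qquad y(r)-y(s)=(r-s)\bar f(s)+a(r)g_\alpha+b(r)g_\beta+o(\tau).$$

The difference $y(s+\tau)-y_0(s+\tau)$ is the sum of two integrals. By uniform strict differentiability, (5.1), and (5.2), the first is

$$\int_I\big(\hat f(r,y,\bar u,v)-\hat f(r,y_0,\bar u,v)\big)\,dr=A(s)\int_I(ag_\alpha+bg_\beta)\,dr+o(\tau^2)=o(\tau^2).$$

For the second we use $\int_I\dot a(r)(r-s)\,dr=-\int_Ia$ and the same identity for $b$:

$$\begin{aligned}\int_I\big(\dot a\,g_\alpha(y,v)+\dot b\,g_\beta(y,v)\big)\,dr&=g_\alpha'\int_I\dot a\,(y-y(s))\,dr+g_\beta'\int_I\dot b\,(y-y(s))\,dr+o(\tau^2)\\&=2l^2[g_\alpha,g_\beta]+o(\tau^2).\end{aligned}$$

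Here $2l^2=(1+o(1))\tau^2/32$. If the covering intervals and $\delta$ are small, the bracket at $(x,v)$ is uniformly close to its value at $(\bar x(t),\bar v)$, for every $t\in\mathcal T^*$ in the interval from which $E_j$ was chosen. This proves (2.3). ∎

Unconstrained controls give brackets of every length.

**Proposition 5.2.** *Suppose that $\Omega=\mathcal E$, that $M(t,(\eta,w))=M_1(t,\eta)+M_2\|w\|$ with $M_2\ge0$ constant, and that $g$ and its $x$-derivatives of all orders exist and are continuous in $(x,v)$. For each integer $k\ge1$, the triples*

$$\big(t,\,k,\,[g_{\alpha_1},[g_{\alpha_2},\dots,g_{\alpha_k}]\dots](\bar x(t),\bar v)\big),\qquad t\in[0,T],\quad\|\alpha_i\|\le1,$$

*form a uniform family.*

*Proof.* We use the commutator formula of [19], which holds in Banach spaces by [10, section 5]. The iterated commutator of the time-$\tau$ flows of $k$ smooth fields is a composition of $n_k$ such flows and their inverses. Its derivatives in $\tau$ at zero of orders $1,\dots,k-1$ vanish, and its $k$th derivative is $k!$ times the corresponding Lie bracket.

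Any finite number of derivatives of $g$ are bounded near the compact set $\bar x([0,T])\times\{\bar v\}$. By Taylor's formula, the composition therefore moves each point there by $\tau^k$ times the bracket, with a uniform error $O(\tau^{k+1})$.

Given $s$ and $\tau\le1$, choose $h\in(0,\tau)$ with $\int_s^{s+h}\bar M\,dt\le\tau^{k+1}$. On $n_k$ equal parts of $[s,s+h)$, add to $\bar w$ the values $\pm(n_k\tau/h)\alpha_i$ that generate the composition. The resulting control $\omega$ satisfies $d(\omega,\bar u)\le(M_2n_k+2)\tau$.

By Gronwall's inequality, the reference dynamics contributes only $O(\tau^{k+1})$ on $[s,s+h]$. On $[s+h,s+\tau]$ both trajectories use $\bar u$, so their difference changes by $O(\tau^k\int_s^{s+\tau}\bar M\,dt)=o(\tau^k)$. Taking finitely many short intervals as the sets $E_j$, and using the continuity of the brackets, we obtain (2.3). ∎

These families are symmetric in $\zeta$, so the cone they generate is their linear span. Corollary 2.5 gives the following rank condition.

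**Corollary 5.3.** *Let $(\bar x,\bar u,\bar v)$ be optimal, and assume the hypotheses of Proposition 5.1 or of Proposition 5.2. Consider all variations $(t,k,\zeta)$ provided by that proposition, with $k$ arbitrary in the second case. Suppose that the linear span of the vectors $G(T,t)\pi\zeta$ has finite algebraic codimension in $X$. Then, whatever the closed convex target, there is a nonzero pair with $\psi^0\le0$ that satisfies* (2.5)–(2.8), *and $\langle(\psi^0,\psi(t)),\zeta\rangle=0$ for all these variations.*

## 6. An example: A distributed control with adjustable efficiency

Let $X_0$ be an infinite-dimensional Banach space, let $\kappa\in\mathcal L(X_0)$, and let $U_1$ be a compact metric space. We minimize $\int_0^T\ell(t,z,\eta)\,dt$ subject to

$$\dot a=\alpha,\qquad\dot z=h(t,z,\eta)+\kappa w+aw,$$

$$a(0)=a(T)=0,\quad z(0)=z_0,\quad z(T)=z_1,\qquad|\alpha|\le1,\quad\|w\|\le1,\quad\eta\in U_1 .$$

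The scalar state $a$ adjusts the efficiency of the distributed control $w$. We assume that $h,\ell,h_z,\ell_z$ are continuous. By compactness, (A2) with constant $M$ and the regularity assumptions of Proposition 5.1 hold along every process.

*Every optimal process with $|\bar\alpha(t)|<1$ and $\|\bar w(t)\|<1$ on a common set of positive measure satisfies the maximum principle with $\psi^0=-1$.*

To see this, give $\mathcal E=\mathbb R\times X_0$ the maximum norm. Choose a set $\mathcal T$ of positive measure on which both inequalities hold with a margin $\varrho>0$. The bracket of the fields associated with $(\varrho,0)$ and $(0,w)$ has $z$-component $\varrho w$ and no other component. Since $G(T,t)$ is invertible, the span in Corollary 5.3 has codimension at most one.

We obtain a nonzero pair with $\psi_z=0$ on $\mathcal T^*$. By (2.6), $\psi_a=0$ almost everywhere on $\mathcal T$, so $\psi$ vanishes at some time. If $\psi^0$ were zero, $\psi$ would vanish identically. Hence $\psi^0<0$, and we may normalize it to $-1$.

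To compare this with [13], consider processes with $\bar\alpha=0$ and $\bar w=0$.

*The hypothesis is strictly weaker.* Let $\kappa$ be compact with dense range, for instance $(\kappa w)(\sigma)=\int_0^\sigma w$ on $L_q(0,1)$ with $1\le q<\infty$. The integrands that define $P$ lie in a fixed compact set, so $P$ is relatively compact. Varying $\alpha$, and varying $w$ near time $T$, shows that the span of $P$ is dense. Thus $P-S$ is not quasi-solid and [13, Theorem 2.5] does not apply, whereas Theorem 2.3 does. Such processes can be optimal: take $h=0$, $z_0=z_1=0$, and $\ell=\langle\xi,z\rangle^2$ with $\xi\in X_0^*$.

*The conclusion is strictly stronger.* Let $\kappa=0$, $h=0$, $z_0=z_1=0$, and $\ell=\langle\xi,z\rangle$ with $\xi\ne0$. For the zero process, $P=[-T,T]\times\{0\}$ is quasi-solid. The conclusion of [13, Theorem 2.5] holds with $\psi^0=0$, $\psi_a=0$, and any nonzero constant $\psi_z$. On the other hand, (2.9) for the brackets above forces $\psi_z\equiv0$. Then (2.5) gives $\psi^0=0$, and (2.6) gives $\psi_a=0$. Theorem 2.3 therefore shows that the zero process is not optimal.
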